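\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\title{A Time--Memory Trade-off for the Selection of Invariant Subspaces of Quantum Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
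We compare the time a quantum trajectory needs to select a minimal invariant subspace with the time $\tau$ in which the averaged dynamics decoheres these subspaces. The system is finite dimensional, has no transient part and starts in a known pure state. Its probes reach, without loss, an adaptive detector with a quantum memory of dimension $m$. If the subspaces have dimension at most $d$, a single memory qubit gives selection in time $O(d\tau)$, with a universal constant. For a bounded number of subspaces and $2\le m\le d$, time $O(d\tau/m)$ suffices. In the worst case this is optimal up to a power of $\log d$, and the lower bound also covers detectors with no quantum memory. Finally, the exact decoherence exponent can always be reached with $m=d$, but not always with $m=d-1$.
\end{abstract}

\section{Introduction}

An indirect measurement lets a quantum system interact with a stream of probes, which are then sent to a detector. It affects a superposition of invariant subspaces in two ways. If the outcomes are ignored, the coherence between the subspaces decays: this is \emph{decoherence}. If they are recorded, the conditional state, or quantum trajectory, concentrates on one subspace: this is \emph{selection}. The time needed for selection is the duration of the measurement.

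For quantum non-demolition (QND) measurements the subspaces are lines, and selection is well understood \cite{BB}. A basic principle of qubit readout says that the measurement rate cannot exceed the dephasing rate, and that an ideal detector attains it \cite{Clerk}.

For general repeated measurements, Amini, Bompais and Pellegrini \cite{ABP} proved that identifiable minimal invariant subspaces are selected exponentially fast in mean. Benoist, Greggio and Pellegrini \cite{BGP} extended this to transient parts and imperfect detection. These theorems concern one prescribed detector. They do not say how fast selection can be made, or whether its speed is tied to that of decoherence. The difficulty is that the subspaces now have internal dynamics. Decoherence shows that the probes carry the label of the subspace, but the label may be encoded in entanglement between probes that reach the detector at different times.

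This article determines what remains of the QND principle. We fix the interaction and optimize the detector. The detector receives the probes one by one without loss, may use feedback and unlimited classical memory, and keeps a quantum memory of dimension $m$. We assume that there is no transient part and that the initial state is pure and known. Let $d$ be the largest dimension of a minimal invariant subspace, $\tau$ the half-life of coherence, and $T_m$ the best half-life of the Lyapunov function of \cite{ABP}. We prove the following.
\begin{itemize}
\item The exact decoherence exponent is attained with $m=d$. For every $d\ge2$ there is a model in which no smaller memory attains it (Theorem~\ref{thm:limit}).
\item With one memory qubit, $\tau\le T_2\le Cd\,\tau$. The constant $C$ is universal: it depends neither on the number of subspaces, nor on the size of the probes, nor on any mixing time. For a bounded number of subspaces, $T_m\le Cd\,\tau/m$ whenever $2\le m\le d$ (Theorem~\ref{thm:upper}).
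\item For large $d$ there are models with two subspaces and qubit probes in which $T_m\ge c\,d\,\tau/(m\log^9d)$ for all $1\le m\le d$ (Theorem~\ref{thm:lower}).
\end{itemize}
For two subspaces and $2\le m\le d$, the worst case of $T_m/\tau$ is therefore $d/m$, up to logarithms. The lower bound includes ordinary quantum trajectories, for which $m=1$. For them, selection can lag behind decoherence by a factor exponential in the number of qubits of the system, however the measurement bases are adapted. We do not prove a matching upper bound for $m=1$.

That decoherence limits the distinguishability of outputs is known \cite{Molmer,GK}. The detector which attains this limit combines existing ideas: compression of a matrix product state into a finite memory \cite{BCZ}, which is related to coherent absorbers \cite{SRZ,YHP,GG}, and sequential nulling \cite{NGT}. Our main contribution concerns smaller memories. A general framework for discriminating processes with bounded memory is developed in \cite{ZB}. Two orthogonal pure states can be distinguished with no quantum memory \cite{Walgate}, but this does not apply here, since the probes remain entangled with the system. The general guarantee for local measurements on mixed states \cite{LW} deteriorates exponentially with the number of probes, hence with $\tau$. We remove this dependence by hiding the true measurement record among simulated ones, while the memory holds its position in superposition. The lower bound is in the spirit of data hiding by random unitaries \cite{HLSW}, of slow purification under random measurements \cite{FHH}, and of memory bounds in quantum learning \cite{CCHL}. What must be overcome here is that the detector knows the whole model and can steer the system through its measurements.

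Section~\ref{sec:setup} defines detectors and the two time scales. Section~\ref{sec:limit} treats the exact decoherence exponent. Section~\ref{sec:upper} constructs detectors with a small memory, and Section~\ref{sec:lower} shows that they are nearly optimal.

\section{Quantum trajectories, detectors and decoherence}\label{sec:setup}

Let $\cH$ be finite dimensional and let $(V_i)_{i\in\cO}$ be finitely many operators with $\sum_iV_i^\dag V_i=\Id$. Put $\Phi(X)=\sum_iV_iXV_i^\dag$. As in \cite{ABP}, we assume that there is no transient part. Then
\[
\cH=\bigoplus_{\alpha=1}^{\ell}\cH_\alpha,
\]
where the $\cH_\alpha$ are minimal invariant subspaces whose projectors $M_\alpha$ commute with all the $V_i$. We assume $\ell\ge2$ and write $d=\max_\alpha\dim\cH_\alpha$. The trace, Hilbert--Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$.

The probe space is $\cK=\C^{\cO}$. After $n$ interactions, a vector $x\in\cH$ has become
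\[
V^{(n)}x=\sum_{I\in\cO^n}V_Ix\otimes\ket I\in\cH\otimes\cK^{\otimes n},\qquad V_I=V_{i_n}\cdots V_{i_1}.
\]
The detector acts only on the probes and on its own memory.

\begin{definition}
A \emph{detector with memory $m$} consists of a unit vector $\mu\in\C^m$ and, for every record of earlier outcomes, a finite family of operators $A_a:\C^m\otimes\cK\to\C^m$ with $\sum_aA_a^\dag A_a=\Id$. Given an initial state $\rho$, its \emph{quantum trajectory} $(\rho_n)$ on $\cH\otimes\C^m$ starts at $\rho_0=\rho\otimes\ket\mu\bra\mu$. The next outcome is $a$ with probability $\tr(L_a\rho_nL_a^\dag)$, and then
\[
\rho_{n+1}=\frac{L_a\rho_nL_a^\dag}{\tr(L_a\rho_nL_a^\dag)},\qquad L_a=\sum_iV_i\otimes A_a(\,\cdot\otimes\ket i).
\]
\end{definition}

The trajectory of \cite{ABP} is the case $m=1$, $A_i=\bra i$. Measuring the memory in a basis and resetting it can be absorbed into the operators $A_a$. If the initial state is pure, the system is again in a known pure state after such an operation.

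We quantify selection by the Lyapunov function of \cite{ABP},
\[
W(\rho)=\sum_{\alpha<\beta}\sqrt{\tr(M_\alpha\rho)\tr(M_\beta\rho)}.
\]
Let $q_\alpha=\tr(M_\alpha\rho)$ and, if $q_\alpha>0$, let $\PP_\alpha$ be the law of the record for the initial state $M_\alpha\rho M_\alpha/q_\alpha$. Since the $L_a$ commute with the $M_\alpha$,
\begin{equation}\label{eq:W}
\E[W(\rho_n)]=\sum_{\alpha<\beta}\sqrt{q_\alpha q_\beta}\sum_{|y|=n}\sqrt{\PP_\alpha(y)\PP_\beta(y)},
\end{equation}
where $y$ runs over records of length $n$. By the Cauchy--Schwarz inequality this is nonincreasing in $n$, and it can only increase if part of the record is discarded. Our lower bounds therefore also hold for noisy detectors.

For $\alpha\ne\beta$, let $\Phi_{\alpha\beta}$ be the restriction of $\Phi$ to the operators $X=M_\alpha XM_\beta$. Let $r$ be the largest spectral radius of these maps, so that $-\log r$ is the decoherence exponent. The \emph{decoherence time} is
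\[
\tau=\min\Big\{n:\ \|\Phi^n(\ket x\bra{x'})\|_1\le\tfrac12\ \text{ for all unit }x\in\cH_\alpha,\ x'\in\cH_\beta,\ \alpha\neq\beta\Big\}.
\]
The extreme points of the trace norm ball have rank one, so $\|\Phi_{\alpha\beta}^{k\tau}\|_{1\to1}\le2^{-k}$. In particular $\tau<\infty$ exactly when $r<1$. The \emph{selection time} $T_m$ is the least $n$ such that every pure initial state admits a detector with memory $m$ for which $\E[W(\rho_n)]\le W(\rho_0)/2$.

The next proposition is the known speed limit. We include the proof.

\begin{proposition}\label{prop:limit}
For every detector and every initial state $\rho$,
\[
\E[W(\rho_n)]\ge\sum_{\alpha<\beta}\|M_\alpha\Phi^n(\rho)M_\beta\|_1.
\]
Consequently $T_m\ge\tau$ for all $m$. Moreover, there is a pure initial state for which every detector satisfies $\E[W(\rho_n)]\ge r^n/2$ for all $n$.
\end{proposition}

\begin{proof}
The marginal $\varrho_n$ of $\rho_n$ on $\cH$ has mean $\Phi^n(\rho)$. H\"older's inequality gives $\|M_\alpha\varrho_nM_\beta\|_1\le\sqrt{\tr(M_\alpha\varrho_n)\tr(M_\beta\varrho_n)}$, and the first claim follows by convexity of the norm. For the initial vector $(x+x')/\sqrt2$, with $x\in\cH_\alpha$ and $x'\in\cH_\beta$ of norm one, it reads $\E[W(\rho_n)]\ge\frac12\|\Phi^n(\ket x\bra{x'})\|_1$. Hence $T_m\ge\tau$. For the last claim, choose $\alpha\neq\beta$ and a linear functional $f$ with $f\circ\Phi_{\alpha\beta}=\lambda f$ and $|\lambda|=r$. Normalize it with respect to the trace norm, and choose $x,x'$ with $|f(\ket x\bra{x'})|=1$.
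\end{proof}

Under the identifiability assumption of \cite{ABP} one has $\E[W(\rho_n)]\to0$, and hence $\tau<\infty$. We shall not need that assumption.

\section{Selection at the decoherence rate}\label{sec:limit}

We first identify the memory needed to attain the exponent in Proposition~\ref{prop:limit}. For an operator $B$ on $\cH_\alpha$, put $u_n(B)=\sum_{I\in\cO^n}\tr(BV_I)\ket I$. Let $\mathcal S_n^\alpha\subset\cK^{\otimes n}$ be the space of all these vectors.

\begin{lemma}\label{lem:null}
Let $\theta>r$. There is $C_\theta$ such that, for all $n$, all $\beta\neq\alpha$, all unit $x'\in\cH_\beta$ and every projector $\Pi$ onto a subspace of $\mathcal S^\alpha_n$,
\[
\|(\Id\otimes\Pi)V^{(n)}x'\|\le C_\theta\theta^n.
\]
\end{lemma}

\begin{proof}
We use the Perron--Frobenius theorem for irreducible channels \cite{EHK,Wolf}. It provides a period $k$, projectors $(P_a)_{a\in\mathbb Z/k}$ summing to $M_\alpha$ with $V_iP_a=P_{a+1}V_i$, and states $\varrho_a$ with support $P_a$, such that $\Phi^n(X)-\sum_a\tr(P_aX)\varrho_{a+n}\to0$ for every $X$ on $\cH_\alpha$.

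Replacing $B$ by $\sum_aP_aBP_{a+n}$ does not change $u_n(B)$. For $B$ of this form and an orthonormal basis $(e_s)$ of $\cH_\alpha$,
\[
\|u_n(B)\|^2=\sum_{s,t}\bra{e_s}B\,\Phi^n(\ket{e_s}\bra{e_t})B^\dag\ket{e_t}
=\sum_a\tr(P_aB\varrho_{a+n}B^\dag)+o(1)\|B\|_2^2.
\]
For large $n$ this is at least a fixed positive multiple of $\|B\|_2^2$. On the other hand, for a unit vector $e\in\cH_\beta$,
\[
\langle e\otimes u_n(B),V^{(n)}x'\rangle=\sum_s\bra e\Phi^n(\ket{x'}\bra{e_s})B^\dag\ket{e_s}=O(\theta^n)\|B\|_2.
\]
Taking the supremum over $B$ and summing over a basis of vectors $e$ proves the claim for large $n$. Enlarging $C_\theta$ covers the other values.
\end{proof}

\begin{theorem}\label{thm:limit}
\begin{enumerate}
\item[(i)] Every pure initial state admits a detector with memory $d$ such that
\[
\limsup_{n\to\infty}\E[W(\rho_n)]^{1/n}\le r.
\]
With memory $d^2$, a single detector achieves this for all initial states.
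\item[(ii)] For every $d\ge2$ there are $c>0$ and a model with two minimal invariant subspaces of dimension $d$ and $r=0$, such that $\E[W(\rho_n)]\ge c^nW(\rho_0)$ for every pure initial state and every detector with memory $m<d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The detector tests the subspaces $\alpha=1,\dots,\ell$ in turn. When the test of $\alpha$ starts, the system is in a known pure state. Let $x$ be its normalized component in $\cH_\alpha$, or any unit vector of $\cH_\alpha$ if this component vanishes. Counting time from the start of the test, set
\[
\mathcal S_n=\{u_n(\ket x\bra e):e\in\cH_\alpha\}\subset\mathcal S^\alpha_n.
\]
Then $\mathcal S_0=\C$, $\dim\mathcal S_n\le d$ and $V^{(n)}x\in\cH_\alpha\otimes\mathcal S_n$. The identity $u_{n+1}(B)=\sum_iu_n(BV_i)\otimes\ket i$ gives $\mathcal S_{n+1}\subset\mathcal S_n\otimes\cK$. Let $\Pi_n$ project onto $\mathcal S_n$, and choose isometries $J_n:\mathcal S_n\to\C^d$ with $J_01=\mu$.

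At step $n+1$, the \emph{silent} outcome corresponds to the partial isometry $A=J_{n+1}\Pi_{n+1}(J_n^\dag\otimes\Id)$. The other outcomes, called \emph{clicks}, correspond to $\ket\mu\bra f$, where $f$ runs over an orthonormal basis of $\ker A$. A run of $n$ silent outcomes applies $J_n\Pi_n$ to the probes. A click therefore annihilates the component in $\cH_\alpha$. It also resets the memory and leaves the system pure, and the next test then starts.

We may assume $r<1$. Fix $\theta\in(r,1)$ and a pair $\beta<\gamma$ in \eqref{eq:W}. There are at most $\ell-1$ clicks, and so at most $(n+1)^{\ell-1}$ possible lists of click times. During any test, one of $\beta,\gamma$ is not the tested index. A test lasting $k\geq1$ steps begins with $k-1$ silent outcomes. By Lemma~\ref{lem:null} and Cauchy--Schwarz, it multiplies the sum of $\sqrt{\PP_\beta\PP_\gamma}$ over the corresponding records by at most $C_\theta\theta^{k-1}$. Thus $\E[W(\rho_n)]=O(n^{\ell-1}\theta^n)$. For the second assertion, use $\mathcal S_n^\alpha$ in place of $\mathcal S_n$. The bound on the probability of silence extends to mixed states by linearity.

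(ii) Let $\mathcal N$ be a nilpotent linear map on $d\times d$ matrices, consisting of a single Jordan block with kernel $\C\,\Id$. On $\C^d\oplus\C^d$, define
\[
\Phi\begin{pmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{pmatrix}
=\begin{pmatrix}\tr(X_{11})\,\Id/d&\eta\,\mathcal N(X_{12})\\ \eta\,\mathcal N(X_{21}^\dag)^\dag&\tr(X_{22})\,\Id/d\end{pmatrix}.
\]
Its Choi matrix is supported on $(\cH_1\otimes\cH_1)\oplus(\cH_2\otimes\cH_2)$, where it equals $\Id/d+O(\eta)$. For small $\eta>0$, $\Phi$ is therefore a channel with block diagonal Kraus operators. Both blocks are minimal and $r=0$. By compactness, there is $c>0$ with $\|\Phi_{12}(Z)\|_1\ge c\|Z\|_1$ for all $Z$ of rank less than $d$.

Let $Z_y$ be the $(1,2)$ block of the unnormalized state of the system after the record $y$. The joint state of system and memory is pure, so $Z_y$ has rank at most $m$. Since $\sum_aZ_{ya}=\Phi_{12}(Z_y)$, we get $\sum_a\|Z_{ya}\|_1\ge c\|Z_y\|_1$. As in Proposition~\ref{prop:limit}, $\E[W(\rho_n)]\ge\sum_{|y|=n}\|Z_y\|_1\ge c^nW(\rho_0)$.
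\end{proof}

\section{Selection with a small memory}\label{sec:upper}

We now consider a memory too small to store the output. The following theorem gives an explicit rate in terms of the averaged dynamics alone.

\begin{theorem}\label{thm:upper}
Suppose that $\tau<\infty$ and $m\ge2$. Every pure initial state admits a detector with memory $m$ such that, for all $n$,
\[
\E[W(\rho_n)]\le W(\rho_0)\,e^{-\kappa\lfloor n/\tau\rfloor},\qquad
\kappa=\frac{10^{-4}}{d}\max\Big\{1,\frac{\min(m,d)}{\ell^2}\Big\}.
\]
In particular $T_2\le Cd\,\tau$, and $T_m\le C\ell^2d\,\tau/m$ for $2\le m\le d$, with $C$ universal.
\end{theorem}

Knowledge of the initial state can be dropped at the price of a slower rate.

\begin{corollary}\label{cor:mixed}
Suppose that $\tau<\infty$ and let $\tau'=\tau\lceil\log_2(2d)\rceil$. There is one detector with memory $2$ such that, for every initial state, pure or mixed,
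\[
\E[W(\rho_n)]\le d\,\ell^2\exp\big(-10^{-4}d^{-2}\lfloor n/\tau'\rfloor\big).
\]
\end{corollary}

\subsection{Technical lemmas}

In this subsection the detector is fed with an arbitrary state $\sigma$ on $\cK^{\otimes n}$. We write $\sigma(z,z')$ for its entries, with $z,z'\in\cO^n$. For probability laws we use the squared Hellinger distance
\[
h(P,Q)=1-\sum\sqrt{PQ}=\frac12\sum\big(\sqrt P-\sqrt Q\big)^2\ge\frac14\sum\frac{(P-Q)^2}{P+Q}.
\]

The basic detector outputs $m$ words. One is read from the probes and the others are decoys drawn from a law $p$. The memory holds the position of the true word in superposition. Hiding a register among decoys is also the idea behind the convex split lemma \cite{ADJ}. What matters here is that it can be done one letter at a time, with no further quantum storage.

\begin{lemma}\label{lem:decoy}
Let $p$ be a probability on $\cO^n$. There is a detector with memory $m$ whose first $n$ outcomes form a tuple $(z_1,\dots,z_m)\in(\cO^n)^m$, and which leaves the memory in the unnormalized state with entries
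\begin{equation}\label{eq:decoy}
\frac1m\,\sigma(z_a,z_b)\prod_{c\ne a}\sqrt{p(z_c)}\prod_{c\ne b}\sqrt{p(z_c)},\qquad1\le a,b\le m.
\end{equation}
\end{lemma}

\begin{proof}
Take $\mu=m^{-1/2}\sum_a\ket a$. If the words produced so far are $w_1,\dots,w_m$, assign to the outcome $(i_1,\dots,i_m)\in\cO^m$ the operator
\[
\sum_{a=1}^m\Big(\prod_{c\ne a}\sqrt{p(i_c\mid w_c)}\Big)\ket a\bra a\otimes\bra{i_a}.
\]
Here $p(\cdot\mid w)$ is the conditional law of the next letter, chosen arbitrarily if the prefix $w$ has probability zero. For each $a$, summing over the letters $i_c$ with $c\neq a$ gives $1$, so $\sum A^\dag A=\Id$. The first $n$ steps apply to the probes the operator $m^{-1/2}\sum_a\prod_{c\ne a}\sqrt{p(z_c)}\,\ket a\bra{z_a}$.
\end{proof}

A final measurement of the memory then estimates any prescribed observable, with a variance bound that does not involve $n$.

\begin{lemma}\label{lem:estimate}
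Let $B\ne0$ be Hermitian on $\cK^{\otimes n}$ and let $m\ge2$. There is a detector with memory $m$ which returns a real number $\xi$ such that, for every state $\sigma$,
\[
\E[\xi]=\tr(\sigma B),\qquad\E[\xi^2]\le\tr(\sigma B^2)+\frac{2\tr B^2}{m-1}.
\]
Consequently, if $\sigma,\sigma'$ have rank at most $d$ and $\|\sigma-\sigma'\|_1\ge1$, some detector with memory $m$ has outcome laws satisfying
\[
h(\PP_\sigma,\PP_{\sigma'})\ge\frac{m-1}{8(m-1+4d)}.
\]
\end{lemma}

\begin{proof}
Choose $p>0$ with $p(z)\ge B^2(z,z)/(2\tr B^2)$, and run the detector of Lemma~\ref{lem:decoy}. Define the $m\times m$ matrices
\[
G_{ab}=\frac{\sigma(z_a,z_b)}{m\sqrt{p(z_a)p(z_b)}},\qquad
T_{ab}=\mathbf 1_{a\ne b}\,\frac{B(z_a,z_b)}{\sqrt{p(z_a)p(z_b)}}.
\]
Measure the memory in an eigenbasis of $T$, and let $\xi$ be the eigenvalue divided by $m-1$. The matrix \eqref{eq:decoy} equals $G\prod_cp(z_c)$. Hence $(m-1)^k\E[\xi^k]$ is the mean of $\tr(GT^k)$ when $z_1,\dots,z_m$ are independent with law $p$.

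Each of the $m(m-1)$ terms $G_{ab}T_{ba}$ with $a\neq b$ has mean $\tr(\sigma B)/m$. This gives the first identity. In $\tr(GT^2)$, each of the $m(m-1)(m-2)$ terms $G_{ab}T_{bc}T_{ca}$ with distinct indices has mean $\tr(\sigma B^2)/m$. The other nonzero terms are the $m(m-1)$ terms $G_{aa}|T_{ac}|^2$, each with mean
\[
\frac1m\sum_z\frac{\sigma(z,z)B^2(z,z)}{p(z)}\le\frac{2\tr B^2}{m}.
\]
This proves the bound on $\E[\xi^2]$.

For the consequence, take $B=\operatorname{sign}(\sigma-\sigma')$, so that $B^2\le\Id$ and $\tr B^2\le2d$. By Cauchy--Schwarz,
\[
1\le|\E_\sigma\xi-\E_{\sigma'}\xi|^2\le4h(\PP_\sigma,\PP_{\sigma'})\big(\E_\sigma\xi^2+\E_{\sigma'}\xi^2\big)
\le8h(\PP_\sigma,\PP_{\sigma'})\Big(1+\frac{4d}{m-1}\Big).\qedhere
\]
\end{proof}

With a qubit memory, all pairs of hypotheses can be handled together.

\begin{lemma}\label{lem:qubit}
Let $\sigma_1,\dots,\sigma_\ell$ be states on $\cK^{\otimes n}$ of rank at most $d$, with $\|\sigma_\alpha-\sigma_\beta\|_1\ge1$ for $\alpha\neq\beta$. Let $\pi$ be a probability on $\{1,\dots,\ell\}$. Some detector with memory $2$ has outcome laws satisfying
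\[
\sum_{\alpha\ne\beta}\pi_\alpha\pi_\beta\,h(\PP_\alpha,\PP_\beta)\ge\frac{10^{-4}}{d}\sum_{\alpha\ne\beta}\pi_\alpha\pi_\beta.
\]
\end{lemma}

\begin{proof}
Put $p_\alpha(z)=\sigma_\alpha(z,z)$ and $p=\sum_\alpha\pi_\alpha p_\alpha$. Run the detector of Lemma~\ref{lem:decoy}, then measure the memory in one of the three Pauli bases, chosen uniformly and recorded. Thus $h_{\alpha\beta}=h(\PP_\alpha,\PP_\beta)$ is the average of the distances for the three bases. Let $\mathcal A_\alpha=\{p_\alpha>4p\}$, and call $\alpha$ \emph{regular} if $p_\alpha(\mathcal A_\alpha)\le1/128$.

\emph{An irregular index.} The diagonal basis reveals the true word, whose law is $p_\alpha$. Therefore $h_{\alpha\beta}\ge h(p_\alpha,p_\beta)/3$. If $\alpha$ is irregular, convexity of $h$ gives
\begin{equation}\label{eq:irr}
\sum_\beta\pi_\beta h_{\alpha\beta}\ge\frac13h(p_\alpha,p)\ge\frac{p_\alpha(\mathcal A_\alpha)}{24}\ge\frac1{3072}.
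\end{equation}

\emph{Two regular indices.} Let $\alpha\ne\beta$ be regular and let $\Delta=\sigma_\alpha-\sigma_\beta$. Let $E$ denote both the complement of $\mathcal A_\alpha\cup\mathcal A_\beta$ and the corresponding diagonal projector. We have $p_\alpha(\mathcal A_\beta\setminus\mathcal A_\alpha)\le4p(\mathcal A_\beta)\le p_\beta(\mathcal A_\beta)$, so $p_\alpha(E^c)\le1/64$. The same holds for $\beta$. The inequality $\|\sigma-E\sigma E\|_1\le2\sqrt{\tr\sigma(\Id-E)}$ gives $\|E\Delta E\|_1\ge1/2$. As the rank is at most $2d$, it follows that $\|E\Delta E\|_2^2\ge1/(8d)$.

In the basis $(\ket1\pm\ket2)/\sqrt2$, the outcome $(z,z',\pm)$ has probability
\[
\tfrac14\big(p_\alpha(z)p(z')+p_\alpha(z')p(z)\big)\pm\tfrac12\sqrt{p(z)p(z')}\,\operatorname{Re}\sigma_\alpha(z,z')
\]
under $\alpha$. For $z,z'\in E$, the probabilities under $\alpha$ and $\beta$ add up to at most $8p(z)p(z')$. Their squared differences, summed over the two signs, are at least $\frac12p(z)p(z')(\operatorname{Re}\Delta(z,z'))^2$. If $p(z)p(z')=0$, then $\Delta(z,z')=0$. The distance for this basis is thus at least $\frac1{64}\sum_{z,z'\in E}(\operatorname{Re}\Delta(z,z'))^2$. The third basis gives the same bound with imaginary parts. Hence
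\begin{equation}\label{eq:reg}
h_{\alpha\beta}\ge\frac{\|E\Delta E\|_2^2}{192}\ge\frac1{1536\,d}.
\end{equation}

\emph{Conclusion.} Let $u$ be the $\pi$-mass of the irregular indices, and let $v$ be the sum of $\pi_\alpha\pi_\beta$ over ordered pairs of distinct regular indices. Then $\sum_{\alpha\ne\beta}\pi_\alpha\pi_\beta\le2u+v$. By \eqref{eq:irr} and \eqref{eq:reg}, the left side of the claimed inequality is at least $u/3072+v/(1536d)\ge(2u+v)/(6144d)$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:mixed}}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The detector works in rounds of $\tau$ steps. Suppose that a round starts in the state $\sum_\alpha\sqrt{q_\alpha}\,x_\alpha$, with unit vectors $x_\alpha\in\cH_\alpha$. Let $\sigma_\alpha$ be the marginal of $V^{(\tau)}x_\alpha$ on the probes. It has rank at most $d$. By Uhlmann's theorem, for $\alpha\neq\beta$,
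\[
\|\sqrt{\sigma_\alpha}\sqrt{\sigma_\beta}\|_1=\|\Phi^\tau(\ket{x_\alpha}\bra{x_\beta})\|_1\le\tfrac12.
\]
The Fuchs--van de Graaf inequality $\|\sigma-\sigma'\|_1\ge2(1-\|\sqrt\sigma\sqrt{\sigma'}\|_1)$ then gives $\|\sigma_\alpha-\sigma_\beta\|_1\ge1$. By \eqref{eq:W}, the round decreases $W$ in mean by $\sum_{\alpha<\beta}\sqrt{q_\alpha q_\beta}\,h(\PP_\alpha,\PP_\beta)$.

Lemma~\ref{lem:qubit}, with $\pi_\alpha$ proportional to $\sqrt{q_\alpha}$, makes this decrease at least $10^{-4}W/d$. Alternatively, if $m'=\min(m,d)\ge2$, apply Lemma~\ref{lem:estimate} with memory $m'$ to the pair with the largest $q_\alpha q_\beta$. This pair contributes at least $2W/\ell^2$ to $W$, and its distance is at least $m'/(80d)$. The better of the two detectors gives a decrease of at least $\kappa W$.

Both detectors end with a measurement of the memory in a basis. The system is then in a known pure state, and the next round can start. Iteration and the monotonicity of \eqref{eq:W} complete the proof.
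\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mixed}]
The preceding proof did not use minimality of the blocks. It therefore applies to the operators $V_i\otimes\Id$ and the blocks $\cH_\alpha\otimes\C^d$, of dimension at most $d^2$. By the Schmidt decomposition, $\|(\Phi^{k\tau}\otimes\mathrm{id})(\ket x\bra{x'})\|_1\le d\,2^{-k}$ for unit vectors in different blocks. So the decoherence time is at most $\tau'$.

Take the detector with memory $2$ designed for equal weights and a maximally entangled vector in each block. Its laws $\PP_\alpha^*$ are those of the initial states $M_\alpha/\dim\cH_\alpha$. Any initial state has $\PP_\alpha\le d\,\PP_\alpha^*$. The claim follows from \eqref{eq:W} and $W\le\ell/2$.
\end{proof}

\section{Optimality of the trade-off}\label{sec:lower}

In this section $c$ and $C$ denote positive universal constants.

\begin{theorem}\label{thm:lower}
For every sufficiently large $d$ there is a model with qubit probes, no transient part and two minimal invariant subspaces of dimension at most $d$, such that $\tau\le C\log d$ and $r\le0.9$. It has a pure initial state with $W(\rho_0)=1/2$ for which the following hold.
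\begin{enumerate}
\item[(i)] For every $m\ge1$ and every detector with memory $m$,
\[
\E[W(\rho_n)]\ge0.9\,W(\rho_0)\qquad\text{for all }n\le\frac{c\,d}{m\log^8d}.
\]
In particular $T_m\ge c\,d\,\tau/(m\log^9d)$.
\item[(ii)] For every detector with memory $1$ and all $n$,
\[
\E[W(\rho_n)]\ge\tfrac12W(\rho_0)\exp\Big(-\frac{C\log^8d}{d}\,n\Big).
\]
\end{enumerate}
\end{theorem}

In this model, the exponent in the selection theorem of \cite{ABP} is thus $O(d^{-1}\log^8d)$ for every way of measuring the probes one at a time, although the decoherence exponent exceeds $0.1$.

The model is random. Put $j=\lceil12\log_2D\rceil$, and take the largest integer $D$ with $(j+1)D\le d$. Then $D\ge c\,d/\log d$. Each of $\cH_1,\cH_2$ is a copy of $\C^{j+1}\otimes\C^D$. The first factor is a clock, with basis indexed by $t\in\mathbb Z/(j+1)$, and the second is called the register. Let the $U_t^\alpha$ be independent Haar unitaries on $\C^D$, and define on $\cH_\alpha$
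\[
V_0(\ket t\otimes x)=\frac{\ket{t+1}\otimes x}{\sqrt2},\qquad
V_1(\ket t\otimes x)=\frac{\ket{t+1}\otimes U_t^\alpha x}{\sqrt2}.
\]
The initial state is the equal superposition of the two copies of $\ket0\otimes e_1$, for a fixed unit vector $e_1$. The clock is then deterministic.

Within one block, we view the unnormalized joint vector of register and memory as a $D\times m$ matrix $X$, so that the register state is $\omega=XX^\dag$. A step with unitary $U$ produces one matrix $X_a$ for each outcome $a$. The map $X\mapsto(X_a)_a$ is a linear isometry, and
\begin{equation}\label{eq:step}
\ran X_a\subset\ran X+U\ran X,\qquad\sum_aX_aX_a^\dag=\tfrac12(\omega+U\omega U^\dag).
\end{equation}
For a sequence $\mathbf U=(U_1,\dots,U_i)$, let $\Psi_{\mathbf U}$ be the composition of the corresponding unital channels $\omega\mapsto\frac12(\omega+U_s\omega U_s^\dag)$. We assume $m\le D$, since (i) is trivial otherwise when $d$ is large.

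\subsection{Technical lemmas}

For $\omega\ge0$ with eigenvalues $\lambda_a$ and orthonormal eigenvectors $f_a$, define the seminorm
\[
\|O\|_\omega^2=\sum_{a,b}\min(\lambda_a,\lambda_b)\,|\bra{f_a}O\ket{f_b}|^2.
\]
It controls the information gained in one step. We write $S(\varrho\|\sigma)=\tr\varrho(\log\varrho-\log\sigma)$.

\begin{lemma}\label{lem:leak}
Start the register in a unit vector, and let $U_0,U_1,\dots$ be the successive unitaries. Let $\omega_y$ be the unnormalized register state after the record $y$. Let $\PP$ be the law of the first $n$ outcomes of a detector with memory $m$, and $\PP^0$ their law when all probes are replaced by independent maximally mixed qubits. Then
\[
S(\PP\|\PP^0)\le(1+\log D)\sum_{t<n}\sum_{|y|=t}\|U_t\|_{\omega_y}^2+\frac{nm}{D}.
\]
\end{lemma}

\begin{proof}
Let $\Omega_t$ and $\Omega_t^0$ be the joint states of record and memory in the two experiments. Let $\widetilde\Omega_t$ be the state of record, memory and next probe in the first experiment. Its marginal is $\Omega_t$, so data processing gives
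\[
S(\Omega_{t+1}\|\Omega_{t+1}^0)\le S(\widetilde\Omega_t\|\Omega_t^0\otimes\tfrac12\Id)
=S(\Omega_t\|\Omega^0_t)+S(\widetilde\Omega_t\|\Omega_t\otimes\tfrac12\Id).
\]
The last term is an average over records. Fix one, with normalized matrix $X$, and write $U=U_t$. Up to transposition, the two states to compare are $\varrho=\sigma+\delta$ and $\sigma$, where
\[
\sigma=\frac12\begin{pmatrix}X^\dag X&0\\0&X^\dag X\end{pmatrix},\qquad
\delta=\frac12\begin{pmatrix}0&X^\dag UX\\X^\dag U^\dag X&0\end{pmatrix}.
\]
We work on the support of $\sigma$. Operator concavity gives $\log\varrho\le\log\sigma+\mathrm d\log_\sigma(\delta)$, where $\mathrm d\log_\sigma$ is the differential of the logarithm at $\sigma$. A singular $\varrho$ is handled by continuity. Since $\tr(\sigma\,\mathrm d\log_\sigma(\delta))=\tr\delta=0$, the singular value decomposition of $X$ yields
\[
S(\varrho\|\sigma)\le\tr\big(\delta\,\mathrm d\log_\sigma(\delta)\big)
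=\sum_{\lambda_a,\lambda_b>0}\lambda_a\lambda_b\,\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}\,|\bra{f_a}U\ket{f_b}|^2.
\]
Here $(\lambda_a,f_a)$ are the eigenpairs of $\omega=XX^\dag$, and the quotient is read as a derivative when $\lambda_a=\lambda_b$. For $\lambda_b\le\lambda_a\le1$, the coefficient is at most
\[
\lambda_b\big(1+\log(1/\lambda_b)\big)\le(1+\log D)\lambda_b+1/D.
\]
The squared matrix elements in the sum add up to at most $m$. Thus $S(\varrho\|\sigma)\le(1+\log D)\|U\|_\omega^2+m/D$. Average over records, sum over $t$ and discard the memory.
\end{proof}

For a fixed state $\omega$ of rank $m$ and a Haar unitary $O$, the mean of $\|O\|_\omega^2$ is at most $m/D$. But the detector knows $O$ in advance and can try to steer the register towards a better state. To measure its power, set
\[
F_{\mathbf U}(X;O)=\sup\Big(\sum_{|y|=i}\|O\|^2_{X_yX_y^\dag}\Big)^{1/2}.
\]
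The supremum is over all ways of running a detector with memory $m$ for $i$ steps from $X$, with unitaries $\mathbf U=(U_1,\dots,U_i)$. This is a seminorm in $O$ and is homogeneous in $X$. It is unchanged when $X$ is multiplied on the right by a unitary. Bounding $\min(\lambda_a,\lambda_b)$ by either argument and using \eqref{eq:step}, we get
\begin{equation}\label{eq:ellipsoid}
F_{\mathbf U}(X;O)^2\le\min\{\tr(\bar\omega\,OO^\dag),\ \tr(\bar\omega\,O^\dag O)\},\qquad\bar\omega=\Psi_{\mathbf U}(XX^\dag).
\end{equation}

We also need a crude continuity estimate. The quadratic form $\|\cdot\|_\omega^2$ is given by $\frac12(\mathsf L+\mathsf R-|\mathsf L-\mathsf R|)$, where $\mathsf L,\mathsf R$ are left and right multiplication by $\omega$. On Hermitian operators, the absolute value is $1$-Lipschitz for the Hilbert--Schmidt norm. Hence $|\|O\|_\omega^2-\|O\|_{\omega'}^2|\le2D^{3/2}\|\omega-\omega'\|_1$ for unitary $O$. Running the same detector from $X$ and $X'$ gives
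\begin{equation}\label{eq:cont}
|F_{\mathbf U}(X;O)^2-F_{\mathbf U}(X';O)^2|\le4D^{3/2}\|X-X'\|_2\qquad\text{if }\|X\|_2,\|X'\|_2\le1.
\end{equation}
By \emph{rounding} $X$ we mean rounding the real and imaginary parts of its coordinates towards zero, to multiples of $D^{-10}$. This does not increase $\|X\|_2$. By \eqref{eq:cont}, it changes $F_{\mathbf U}$ by at most $1/D$.

We use concentration of Haar measure in the following form \cite[Theorem 5.17]{Meckes}. If $f$ is $\Lambda$-Lipschitz on the unitary group for the Hilbert--Schmidt distance, then
\begin{equation}\label{eq:conc}
\PP\big(f(O)\ge\E f+u\big)\le\exp(-cDu^2/\Lambda^2).
\end{equation}
For $N$ such functions, a union bound gives
\begin{equation}\label{eq:max}
\E\max_kf_k\le\max_k\E f_k+C\Lambda\sqrt{\log(2N)/D}.
\end{equation}
In particular, for a fixed projector $P$ of rank at most $m$,
\begin{equation}\label{eq:corner}
\E\|POP\|\le C\sqrt{m/D}.
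\end{equation}
Indeed, apply \eqref{eq:max} to $|\bra uO\ket v|$, with $u,v$ in a $1/4$-net of the unit sphere of $\ran P$.

The next lemma is the main estimate. It says that each step of steering helps only additively.

\begin{lemma}\label{lem:steer}
For every fixed sequence $\mathbf U$ of $i$ unitaries, every fixed $X$ with $\|X\|_2\le1$, and a Haar unitary $O$,
\[
\E F_{\mathbf U}(X;O)\le C(i+1)\log^2D\,\sqrt{m/D}.
\]
\end{lemma}

\begin{proof}
Let $a_i$ be the supremum of the left side over $\mathbf U$ and $X$. Then $a_0\le\sqrt{m/D}$. By \eqref{eq:step}, all matrices produced in the first step have their range in one subspace of dimension at most $2m$, which does not depend on $O$. Their squared norms sum to at most $1$. It is therefore enough to prove that, for fixed $\mathbf U$ of length $i$ and a fixed subspace $\mathcal R$ with $\dim\mathcal R\le2m$,
\begin{equation}\label{eq:goal}
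\E\sup_{\|X\|_2\le1,\ \ran X\subset\mathcal R}F_{\mathbf U}(X;O)\le a_i+C\log^2D\,\sqrt{m/D}.
\end{equation}
We drop the index $\mathbf U$. A direct union bound would lose a factor $\sqrt m$. We avoid this by using the fact that the large singular values of $X$ involve few parameters.

\emph{Step 1: a net.} We may take the columns of $X$ to be orthogonal, with nonincreasing norms. Round their coordinates in an orthonormal basis of $\mathcal R$, and let $\mathcal X$ be the resulting finite set. Put $L=\lfloor\log_2m\rfloor$. For $X\in\mathcal X$ and $0\le s\le L$, let $X_s$ consist of the columns with index in $[2^s,2^{s+1})$, and let $\omega_s=X_sX_s^\dag$. Before rounding, the $k$th column has squared norm at most $1/k$. After rounding we still have $\|\omega_s\|\le2^{1-s}$. Also, $(X_0,\dots,X_s)$ takes at most $\exp(C2^sm\log D)$ values on $\mathcal X$.

\emph{Step 2: splitting $O$.} Let $\mathcal Q_s$ be the spectral subspace of $\Psi(\omega_s)$ for the eigenvalues above $1/m$. Its dimension is at most $m\tr\omega_s$. Let $P_s$ project onto $\mathcal Q_0+\dots+\mathcal Q_s$, and put $P_{-1}=0$. Then $P_s$ has rank at most $m$ and depends only on $(X_0,\dots,X_s)$. Since $\Psi$ is positive and unital, for $-1\le s\le L$,
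\[
\Theta_s:=(\Id-P_s)\,\bar\omega\,(\Id-P_s)\le\Big(\frac{s+1}m+\sum_{s'>s}2^{1-s'}\Big)\Id\le(L+3)2^{-s}\,\Id.
\]
If $P_sBP_s=0$, then $B=(\Id-P_s)B+P_sB(\Id-P_s)$. Applying one bound of \eqref{eq:ellipsoid} to each term gives
\begin{equation}\label{eq:off}
F(X;B)\le\sqrt{\tr(\Theta_sBB^\dag)}+\sqrt{\tr(\Theta_sB^\dag B)}.
\end{equation}
Let $N_s(B)^2$ be the average of the $2^s$ largest squared singular values of $B$. Then $N_s$ is a unitarily invariant norm, and
\[
N_s(B)^2=\max\{\tr(\Theta BB^\dag):\ 0\le\Theta\le2^{-s}\Id,\ \tr\Theta\le1\}.
\]
Apply \eqref{eq:off}, with index $s-1$, to $B_s=P_sOP_s-P_{s-1}OP_{s-1}$. Note that $N_s(B_s)\le2N_s(P_sOP_s)$. Since $O=(O-P_LOP_L)+\sum_{s=0}^LB_s$, we obtain
\begin{equation}\label{eq:split}
F(X;O)\le F(X;O-P_LOP_L)+C\sqrt{\log D}\,\sum_{s=0}^LN_s(P_sOP_s).
\end{equation}

\emph{Step 3: the maxima.} For fixed $X$, the first term on the right of \eqref{eq:split} is at most $F(X;O)+\|P_LOP_L\|$. By \eqref{eq:corner}, its mean is at most $a_i+C\sqrt{m/D}$. By \eqref{eq:off}, it is $C\sqrt{(\log D)/m}$-Lipschitz in $O$. Since $\log|\mathcal X|\le Cm^2\log D$, inequality \eqref{eq:max} bounds its expected maximum over $\mathcal X$ by
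\[
a_i+C\log D\,\sqrt{m/D}.
\]
The function $N_s(P_sOP_s)$ has mean at most $C\sqrt{m/D}$ and is $2^{-s/2}$-Lipschitz. There are at most $\exp(C2^sm\log D)$ such functions. By \eqref{eq:max}, their expected maximum is at most $C\sqrt{m\log D/D}$. Inserting these bounds into \eqref{eq:split} proves \eqref{eq:goal}.
\end{proof}

Once the averaged dynamics has mixed, the starting point no longer matters.

\begin{lemma}\label{lem:uniform}
Let $\mathbf U$ be a fixed sequence of $j$ unitaries with $\|\Psi_{\mathbf U}(\omega)\|\le2/D$ for every state $\omega$. Then
\[
\E\sup_{\|X\|_2\le1}F_{\mathbf U}(X;O)\le C\log^3D\,\sqrt{m/D}.
\]
\end{lemma}

\begin{proof}
Rounding leaves at most $\exp(CDm\log D)$ matrices $X$. By \eqref{eq:ellipsoid}, each function $F_{\mathbf U}(X;\cdot)$ is $\sqrt{2/D}$-Lipschitz. Apply \eqref{eq:max} and Lemma~\ref{lem:steer}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

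We first show that several properties of the random model hold with probability tending to one as $D\to\infty$.

\paragraph{Mixing and decoherence.}
Let $U,U'$ be independent Haar unitaries. Expanding the square shows that
\[
\E\big\|\tfrac12(Z+UZU'^\dag)\big\|_2^2=\tfrac12\|Z\|_2^2.
\]
The same holds with $U'=U$ when $\tr Z=0$. Consider a composition of $j$ independent maps of the first kind, or of $j$ independent maps of the second kind restricted to traceless matrices. Summing over an orthonormal basis, its squared $2\to2$ norm has mean at most $D^22^{-j}\le D^{-10}$. By Markov's inequality, its norm is at most $D^{-2}$ except with probability $D^{-6}$.

Any $j$ consecutive unitaries of a block are independent. We may therefore assume this bound for all of the $O(j^2)$ choices of blocks and starting clock values. It has two consequences. First, any $j$ consecutive unitaries satisfy the hypothesis of Lemma~\ref{lem:uniform}. Second, $\|\Phi_{12}^j\|_{2\to2}\le D^{-2}$. Hence $\tau\le j$ for large $D$, and $r\le D^{-2/j}\le2^{-2/13}<0.9$.

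\paragraph{Minimality.}
The channel is unital, so there is no transient part. The operators $\sqrt2V_0$ and $\sqrt2V_1$ are unitary. The projector onto an invariant subspace of $\cH_\alpha$ thus commutes with both, and with $2V_0^\dag V_1=\bigoplus_tU_t^\alpha$. Almost surely the $U_t^\alpha$ have disjoint spectra, so this projector is block diagonal in the clock. As it commutes with $V_0$, it equals $\Id\otimes P$, where $P$ commutes with every $U^\alpha_t$. The contraction on traceless matrices forces $P$ to be scalar.

\paragraph{Bounds on steering.}
Write
\[
F^\alpha_{t,i}(X)=F_{(U^\alpha_t,\dots,U^\alpha_{t+i-1})}(X;U^\alpha_{t+i}),\qquad0\le i\le j.
\]
The clock has period $j+1$, so $U^\alpha_{t+i}$ is independent of the $i$ preceding unitaries. Condition on these and apply Lemmas~\ref{lem:steer} and~\ref{lem:uniform}. The functions appearing there are $1$-Lipschitz in $O$. By \eqref{eq:conc}, each exceeds its mean by $D^{-1/2}\log^3D$ with probability at most $\exp(-c\log^6D)$. A union bound over $\alpha,t,i$ and $m\le D$ shows that we can fix a model for which, with $b_m=Cm\log^6D/D$,
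\begin{equation}\label{eq:good}
\sup_{\|X\|_2\le1}F^\alpha_{t,j}(X)^2\le b_m,\qquad F^\alpha_{0,i}(X_{\rm in})^2\le b_m\quad(i<j).
\end{equation}
Here $X_{\rm in}=e_1\mu^{\mathsf T}$ is the initial matrix. The choice of $\mu$ does not affect $F$.

\paragraph{Proof of (i).}
Fix a detector. For every $t$ we have
\[
\sum_{|y|=t}\|U_t^\alpha\|_{\omega_y}^2\le b_m.
\]
For $t<j$ this is the second bound in \eqref{eq:good}. For $t\ge j$, condition on the record at time $t-j$ and use the first bound. Lemma~\ref{lem:leak} now gives
\[
S(\PP_\alpha\|\PP^0)\le\frac{Cnm\log^7D}{D}\le\frac{Cnm\log^8d}{d},\qquad\alpha=1,2,
\]
with the same law $\PP^0$ for both blocks. In the stated range of $n$, this is at most $1/200$ if $c$ is small. By Pinsker's inequality, each $\PP_\alpha$ is within $1/20$ of $\PP^0$ in total variation. Therefore
\[
\sum_y\sqrt{\PP_1(y)\PP_2(y)}\ge\sum_y\min\{\PP_1(y),\PP_2(y)\}\ge0.9,
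\]
and \eqref{eq:W} proves (i).

\paragraph{Proof of (ii).}
Let $m=1$, $b=b_1$ and $n_0=\lfloor c\,d/\log^8d\rfloor$. For large $d$ we have $n_0\ge j$. Call a unit vector $x$ \emph{good} for block $\alpha$ at clock value $t$ if
\[
\sum_{i<j}F_{t,i}^\alpha(x)^2\le\sqrt b.
\]
The initial vectors are good, since $jb\le\sqrt b$ for large $d$.

Start from any record after which both normalized block vectors are good, and run the detector for $n_0$ more steps. In Lemma~\ref{lem:leak}, the first $j$ terms of the sum over $t$ total at most $\sqrt b$, and each later term is at most $b$. Since $\sqrt b\,\log D\to0$, the argument for (i) again gives $\sum\sqrt{\PP_1\PP_2}\ge0.9$ for the conditional laws.

Let $x$ be the vector of block $\alpha$ at the end of these steps, and $t$ the clock value. For $i<j$, the last $j-i$ steps of the detector, followed by any continuation of $i$ steps, form a detector of $j$ steps. So \eqref{eq:good} gives $\E_\alpha[F^\alpha_{t,i}(x)^2]\le b$. By Markov's inequality, $x$ fails to be good with $\PP_\alpha$-probability at most $j\sqrt b$. By Cauchy--Schwarz, the records after which both vectors are good contribute at least
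\[
0.9-2(j\sqrt b)^{1/2}\ge\tfrac12
\]
to $\sum\sqrt{\PP_1\PP_2}$. Iterating, and using the monotonicity of \eqref{eq:W}, we obtain $\E[W(\rho_n)]\ge2^{-\lceil n/n_0\rceil}W(\rho_0)$. This proves (ii). \qed

\section{Conclusion}

Beyond the QND setting, decoherence does not by itself fix the duration of a measurement. The missing parameter is the quantum memory of the detector. For lossless probes, no transient part and a known pure initial state, a memory as large as one invariant subspace recovers the decoherence exponent. For a bounded number of subspaces, a memory of dimension $2\le m\le d$ costs a factor $d/m$ in the worst case, up to logarithms. A single qubit already gives a guarantee that depends only on $d$ and $\tau$.

Several questions remain open. The main one is whether this qubit can be removed, that is, whether $T_1/\tau$ is bounded by a polynomial in $d$. We have not optimized the power of $\log d$ in Theorem~\ref{thm:lower}, and we do not know whether the dependence on $d$ in Corollary~\ref{cor:mixed} is sharp. Our upper bounds need access to all the probes, and with losses the decoherence time would have to be replaced by another benchmark. It would also be of interest to combine these detectors with the feedback law of \cite{ABP}, in order to obtain explicit stabilization rates.

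\end{document}
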